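# Trading Oracle Calls for Regret in Online Geometric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following the perturbed leader (FPL) reaches its decision set only through an offline optimization oracle. HEDGE works from a list of all $N$ decisions and has regret $O(\sqrt{T\ln N})$. We determine how the best attainable regret depends on the number $Q$ of oracle calls. Consider the full information game on $N$ points of $\mathbb R^d$ with costs in $[-1,1]$, where $d$ is large, $d^{16}\le N\le 2^d$, and $Q\ge (dT)^4$. The optimal worst-case expected regret is of the order
$$\min\Big\{T,\ \sqrt{T\ln N}\,\Big(1+\frac{d}{\ln (NQ)}\Big)^{1/4}\Big\}.$$
This is exact up to absolute constants when $\ln N\ge d^{1/3}(\ln d)^{2/3}$, and up to a factor $O((\ln d)^{1/4})$ otherwise. Up to the same factors, FPL is optimal as long as $T$ and $Q$ are polynomial in $N$. For larger budgets a new algorithm, which hedges over sampled perturbed leaders, attains the bound. Matching the guarantee of HEDGE up to a constant takes $2^{\Omega(d)}$ calls, even for some decision sets of polynomial size.

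## 1 Introduction

Following the perturbed leader [1, 2] turns an offline optimizer into an online algorithm: add noise to the past costs and ask the optimizer for the best decision. The decisions are never listed. The HEDGE algorithm [3], in contrast, keeps a weight for each of the $N$ decisions. Its regret is $O(\sqrt{T\ln N})$ whatever their geometry is.

Kujala and Elomaa [4] ask how far FPL can match algorithms of the second kind. They recall Kalai's observation that in the expert setting a suitable perturbation makes FPL identical to HEDGE, and they point out that no such result is known in online geometric optimization. Behind this remark lies a broader question. Can any algorithm obtain the guarantee of HEDGE from an optimization oracle, and how many calls does it need?

In this paper we answer the question for the full information game on finite decision sets. Table 1 summarizes the answer. The optimal regret stays at the level of FPL until the budget is superpolynomial in the number of decisions. It then falls with the fourth root of the logarithm of the budget.

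**Table 1.** The optimal regret when $d^{16}\le N\le 2^d$ and $Q\ge(dT)^4$. The entries are capped at $T$ and are tight in the sense of Theorem 1.

| Oracle calls | Regret | Algorithm |
|---|---|---|
| $Q\le N^{16}$ | $(d\ln N)^{1/4}\sqrt T$ | FPL |
| $N^{16}\le Q\le 2^d$ | $(d/\ln Q)^{1/4}\sqrt{T\ln N}$ | Section 4 |
| $Q\ge\max\{N^{16},2^d\}$ | $\sqrt{T\ln N}$ | Section 4 |

The contribution has two parts. The first is a lower bound that survives exponentially many calls, even when there are only polynomially many decisions. The second is an algorithm that matches it. This algorithm restarts HEDGE on the decisions that may soon become perturbed leaders, and a momentum term pays for the restarts.

Section 2 defines the model and states the main result. Section 3 recalls FPL and reviews related work. Section 4 introduces the new algorithm, and Section 5 analyzes it. Section 6 proves the lower bound, and Section 7 concludes. Two lemmas are proved in the appendices.

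## 2 Online Geometric Optimization with an Oracle

The decision set $S\subset\mathbb R^d$ has at most $N$ points. We write $|y|$ for the Euclidean norm and
$$\|c\|=\max_{x\in S}|c\cdot x|.$$
On turn $t\in\{1,\dots,T\}$ the gambler chooses $x_t\in S$. Simultaneously the adversary chooses a cost vector with $\|c_t\|\le1$, which is then revealed. With $c_{1:t}=c_1+\dots+c_t$, the regret is
$$\sum_{t=1}^Tc_t\cdot x_t-\min_{x\in S}c_{1:T}\cdot x .$$
An oblivious adversary fixes the costs in advance. An adaptive one may react to the earlier decisions.

The gambler knows $d$, $N$, and $T$, and learns about $S$ by calling an oracle. Given any $y\in\mathbb R^d$, the oracle returns $\mathrm{opt}(y)$, the lexicographically first minimizer of $y\cdot x$ over $S$. Other computation is free.

Let $R(d,N,T,Q)$ be the best worst-case expected regret of a randomized algorithm that always makes at most $Q$ calls in total. Our upper bounds hold against an adaptive adversary and our lower bounds use an oblivious one, so either may be used in this definition. Throughout,
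$$k=\ln N,\qquad \lambda=\ln(NQ).$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $d$, all $d^{16}\le N\le2^d$, all $T\ge1$, and all $Q\ge(dT)^4$,*
$$c\min\Big\{T,\frac{\sqrt{Tk}\,(1+d/\lambda)^{1/4}}{(\ln d)^{1/4}}\Big\}\le R(d,N,T,Q)\le C\min\Big\{T,\sqrt{Tk}\,(1+d/\lambda)^{1/4}\Big\}.$$
*The factor $(\ln d)^{1/4}$ can be omitted if $k\ge\sqrt{d/\lambda}\,\ln d$, and in particular if $k\ge d^{1/3}(\ln d)^{2/3}$.*

The detailed form of the lower bound, Theorem 3, also yields the following.

**Corollary 1.** *For every $C_0$ there are $a,\epsilon>0$ with this property. If $d$ is large, $d^a\le N\le2^{\epsilon d}$, and $d\le T\le2^{\epsilon d}$, then an algorithm that guarantees expected regret at most $C_0\sqrt{T\ln N}$ must make more than $2^{\epsilon d}$ calls in the worst case.*

In this range $2^{O(d)}$ calls suffice for regret $O(\sqrt{T\ln N})$, by Theorem 1.

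## 3 Following the Perturbed Leader

For the upper bounds we may assume that $S$ spans $\mathbb R^d$ (see Appendix A). For a positive definite matrix $\Sigma$ let $|c|_\Sigma=\sqrt{c^\top\Sigma c}$. The perturbation is a Gaussian vector $Z\sim\mathcal N(0,\Sigma^{-1})$, where $\Sigma$ comes from the next lemma. Its proof is in Appendix A.

**Lemma 1.** *For $N\ge2$, with $O(d^2\ln^2(2dT))$ calls one can compute a positive definite $\Sigma$ such that $|c|_\Sigma\le\|c\|$ for all $c$ and, with probability at least $1-1/T$,*
$$\mathbf E_Z\|Z\|\le8\sqrt{dk}.$$

A failure of this computation adds at most 2 to the expected regret, so we condition on success. For $\sigma>0$ let $\phi(\theta)=\mathbf E_Z\,\mathrm{opt}(\theta+\sigma Z)$. The be-the-leader inequality of Kalai and Vempala [2] states that for any vectors $z,a_1,\dots,a_E$,
$$\sum_{e=1}^Ea_e\cdot\mathrm{opt}(a_{1:e}+z)\le\min_{x\in S}a_{1:E}\cdot x+2\|z\|.$$
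Averaging over $z=\sigma Z$ gives
$$\sum_{e=1}^Ea_e\cdot\phi(a_{1:e})\le\min_{x\in S}a_{1:E}\cdot x+16\sigma\sqrt{dk}.\tag{1}$$

FPL plays $\mathrm{opt}(c_{1:t-1}+\sigma Z_t)$ with a fresh $Z_t$, and its analysis is standard. By Pinsker's inequality, a shift by $c_t$ changes the law of $\sigma Z$ by at most $|c_t|_\Sigma/(2\sigma)$ in total variation. Hence $c_t\cdot\phi(c_{1:t-1})\le c_t\cdot\phi(c_{1:t})+1/\sigma$. This and Inequality 1 hold for every realized cost sequence. For the best $\sigma$, the expected regret against an adaptive adversary is therefore at most
$$T/\sigma+16\sigma\sqrt{dk}+2=8(dk)^{1/4}\sqrt T+2.\tag{2}$$

Rates of this form are familiar. The factor $d^{1/4}$ appears in randomized smoothing [5]. Haghtalab et al. [6] obtain $O((dV)^{1/4}\sqrt T)$ for binary classes of VC dimension $V$ on a domain of size $d$. Wei [7] uses Gaussian perturbations with an adapted covariance in the bandit setting.

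### 3.1 Lower Bounds for Oracle Algorithms

Hazan and Koren [8] show that vanishing average regret with an optimization oracle for $N$ experts takes about $\sqrt N$ time. Haghtalab et al. [6] prove a fourth-root lower bound in smoothed online learning, for running times that on a domain of size $d$ amount to $o(\sqrt{dV})$. Attias et al. [9] trade calls against regret when there are few calls. For Euclidean problems in high dimension, several recent papers show that a constant number of calls per turn forces regret $\Omega(T^{3/4})$ [10, 11, 12].

Closest to our question is the work of Wu [13]. In realizable transductive classification he separates the halving algorithm from learners with polynomially many weighted oracle calls, already for classes of quasi-polynomial size. A binary class on $d$ points is a set of sign vectors. Such a set can be listed with $O(dN)$ calls by fixing one coordinate at a time, so larger budgets call for a different construction.

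Gatmiry et al. [14] compute a near-optimal regularizer in time exponential in the dimension. They show that verifying the strong convexity of a given regularizer takes exponentially many queries, and ask whether verification can be avoided. Our lower bound, in the model of Section 2, applies to every algorithm.

## 4 Hedging over Perturbed Leaders

Extra calls let the gambler look ahead. About $e^{\rho^2}$ samples, times a polynomial factor, reveal the likely perturbed leaders of every cumulative cost within distance $\rho\sigma$ of the present one. Carmon et al. [15] reuse Gaussian samples over a ball in a similar way in parallel optimization. We run HEDGE on the revealed decisions until the cumulative cost leaves the ball, and then sample again.

Each restart of HEDGE with learning rate $\eta$ costs $k/\eta$, which is too much. However, a restart happens only after the cumulative cost has moved far. A momentum term earns an amount quadratic in this distance, and we choose the radius so that it earns at least $k/\eta$.

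The momentum may push the proposal out of the convex hull of $S$. We repair this by modifying the costs, following the constraint reduction of Cutkosky and Orabona [16]. The resulting algorithm, HPL, is given in Table 2.

**Table 2.** Hedging over Perturbed Leaders (HPL) with parameter $\rho>0$.

---

- Compute $\Sigma$ by Lemma 1.
- Let $H=k(1+\sqrt d/\rho)$, $\eta=\sqrt{H/T}$, $r=\sqrt{2k}/\eta$, $\sigma=2r/\rho$, and $P=\lceil NT^2e^{\rho^2}\rceil$.
- The first epoch starts on turn 1.

On turn $t$:

1. If an epoch starts, set $a=0$ and $A=\{\mathrm{opt}(g_{1:t-1}+\sigma Z_i):i\le P\}$ with fresh $Z_1,\dots,Z_P$.
2. Let $p(x)\propto\exp(-\eta\,a\cdot x)$ be a distribution on the set $A$, and propose
$$w_t=\sum_{x\in A}p(x)\,x-\eta\Sigma a .$$
3. Obtain $(\bar x_t,v_t)$ from $w_t$ by Lemma 2. Play a random $x_t\in S$ with mean $\bar x_t$.
4. Observe $c_t$, set $g_t=c_t+v_t$, and add $g_t$ to $a$. If $|a|_\Sigma\ge r$, end the epoch.

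---

**Theorem 2.** *Let $N\ge8$ and $H\le T$. The expected regret of HPL against an adaptive adversary is at most $56\sqrt{HT}$. After computing $\Sigma$, it makes at most $TP+2(N+T)$ calls.*

## 5 Proof for the Regret Bound

The proof has three steps.

1. The true regret is bounded by the regret of the proposals $w_t$ on the modified costs $g_t$ (Section 5.1).
2. In a completed epoch the proposals compete with the best decision in $A$, with no charge for the restart (Section 5.2).
3. The best decision in $A$ is almost as good as the perturbed leader at the end of the epoch, so Inequality 1 applies (Section 5.3).

Section 5.4 then derives the upper bound of Theorem 1.

### 5.1 Repairing the Proposals

**Lemma 2.** *Given $w\in\mathbb R^d$, one can find a convex combination $\bar x$ of points of $S$ and a vector $v$ with $\|v\|\le1$ such that*
$$c\cdot(\bar x-u)\le(c+v)\cdot(w-u)\qquad\text{for all }u\in S\text{ and }\|c\|\le1.$$
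*Doing this $T$ times takes at most $2(N+T)$ calls.*

*Proof.* Maintain a set $V\subset S$ that spans $\mathbb R^d$, starting from the basis found in Appendix A. The polytope $V^\circ=\{v:|v\cdot x|\le1\text{ for all }x\in V\}$ is compact. By linear programming find a saddle point $(\bar x,v)\in\mathrm{conv}(V)\times V^\circ$ of the function $v\cdot(w-x)$, so that
$$v'\cdot(w-\bar x)\le v\cdot(w-x')\qquad\text{for all }v'\in V^\circ,\ x'\in V.$$
Call $\mathrm{opt}(v)$ and $\mathrm{opt}(-v)$. If an answer lies outside $V$, add it to $V$ and repeat. This happens at most $N$ times in the whole game.

When both answers lie in $V$, we have $\|v\|\le1$, and the displayed inequality extends to all $x'\in S$. Take $v'=-c$ and $x'=u$, and add $c\cdot(w-u)$ to both sides. ∎

Consequently $|g_t|_\Sigma\le\|g_t\|\le2$. The adversary chooses $c_t$ without seeing $x_t$, so the expected regret is at most the expectation of
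$$\sum_{t=1}^Tg_t\cdot w_t-\min_{x\in S}g_{1:T}\cdot x.\tag{3}$$

### 5.2 Bound on One Epoch

Let epoch $e$ have $n_e$ turns, sampled set $A_e$, and total modified cost $a_e$. We have $|A_e|\le N$ and $g_t\cdot x\in[-2,2]$. By the usual bound for HEDGE [17, Theorem 2.2], the first term of $w_t$ has total cost at most
$$\min_{x\in A_e}a_e\cdot x+k/\eta+2\eta n_e.$$
For the momentum term we use the identity $-2g^\top\Sigma a=|g|_\Sigma^2+|a|_\Sigma^2-|a+g|_\Sigma^2$. Its total cost telescopes to
$$\frac\eta2\sum_{t\in e}|g_t|_\Sigma^2-\frac\eta2|a_e|_\Sigma^2\le2\eta n_e-\frac\eta2|a_e|_\Sigma^2.$$
In every epoch except possibly the last, $\frac\eta2|a_e|_\Sigma^2\ge\frac\eta2r^2=k/\eta$. Summing over the epochs gives
$$\sum_{t=1}^Tg_t\cdot w_t\le\sum_e\min_{x\in A_e}a_e\cdot x+\frac k\eta+4\eta T.\tag{4}$$

### 5.3 Bounding the Missed Leaders

Let $Z$ be a fresh perturbation and define
$$\mu_e=\mathbf P_Z\big(\mathrm{opt}(a_{1:e-1}+\sigma Z)\notin A_e\big).$$
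A decision of probability $p$ is missed by all $P$ samples with probability $(1-p)^P$, and $p(1-p)^P\le1/P$. Thus the expectation of $\mu_e$, given the play before the epoch, is at most $N/P$. There are at most $T$ epochs, so $\mathbf E\sum_e\mu_e\le TN/P$.

Now fix the entire play. Since $\eta\le1$ and $k\ge2$, we have $r\ge2$. Hence $|a_e|_\Sigma\le r+2\le\rho\sigma$. The likelihood ratio of $a_{1:e}+\sigma Z$ with respect to $a_{1:e-1}+\sigma Z$ has second moment $\exp(|a_e|_\Sigma^2/\sigma^2)\le e^{\rho^2}$. By the Cauchy–Schwarz inequality,
$$\mathbf P_Z\big(\mathrm{opt}(a_{1:e}+\sigma Z)\notin A_e\big)\le\sqrt{e^{\rho^2}\mu_e}.$$
This holds for every play, so the dependence of $a_e$ on $A_e$ does no harm. Because $\|a_e\|\le2n_e$,
$$\min_{x\in A_e}a_e\cdot x\le a_e\cdot\phi(a_{1:e})+4n_e\sqrt{e^{\rho^2}\mu_e}.\tag{5}$$
The last terms sum to at most $4T(e^{\rho^2}\sum_e\mu_e)^{1/2}$. By Jensen's inequality and the choice of $P$, the expectation of this is at most $4\sqrt T$.

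Combining Inequalities 4, 5, and 1 bounds Expression 3. Including a possible failure of Lemma 1, the expected regret is at most
$$4\eta T+\frac k\eta+16\sigma\sqrt{dk}+4\sqrt T+2\le4\eta T+\frac{46H}\eta+6\sqrt T\le56\sqrt{HT}.$$
Step 1 makes at most $TP$ calls and step 3 at most $2(N+T)$. This proves Theorem 2. ∎

### 5.4 Meeting the Budget

Let $Q\ge(dT)^4$ and let $d$ be large. Lemma 1 then uses at most $Q/2$ calls. Playing any fixed decision has regret at most $2T$.

If $Q<N^{16}$, run FPL. Here $\lambda\le17k$, so the bound in Equation 2 is $O(\sqrt{Tk}\,(d/\lambda)^{1/4})$.

If $Q\ge N^{16}$, take $\rho^2=\frac18\ln Q\ge\lambda/9$, so that $H\le k(1+3\sqrt{d/\lambda})$. If $H>T$, play a fixed decision. Otherwise run HPL. Its calls fit the budget, because $TP\le2NT^3Q^{1/8}\le2Q^{15/16}$. This proves the upper bound of Theorem 1.

## 6 Proof for the Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$, all $d^{16}\le N\le2^d$, and all $Q\ge\max\{d,T\}$,*
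$$R(d,N,T,Q)\ge c\min\{T,\sqrt{Tk\Gamma}\},\qquad\Gamma=\max\Big\{1,\ \min\Big\{\sqrt{\frac d\lambda},\frac k{\ln d}\Big\},\ \sqrt{\frac d{\lambda\ln d}}\Big\}.$$

Both lower bounds of Theorem 1 follow at once. For Corollary 1 take $Q=2^{\epsilon d}$. Then $\lambda\le2\epsilon d$, so $\Gamma\ge\min\{(2\epsilon)^{-1/2},a\}$, while $T\ge\sqrt{Tk/\epsilon}$. A large $a$ and a small $\epsilon$ make the regret exceed $C_0\sqrt{Tk}$.

The proof again has three steps.

1. We build a chain of random cubes, each attached to a secret corner of the previous one. Its size is the sum of the sizes of the cubes, rather than their product (Section 6.1).
2. We surround each cube with a mask that hides the later cubes from the oracle (Section 6.2).
3. We draw random costs along the edges of the cubes, and let each secret corner be the corner that turns out best (Section 6.3).

Decreasing offsets that force random directions to be discovered in order go back to Nemirovski [18], and Hazan and Koren [8] hide a good expert behind a succession of temporary leaders. Our offsets are polytopes. They must have few vertices, hide the later cubes from exponentially many queries, and still have bounded cost.

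### 6.1 The Decision Set

A *block* is a copy of $\mathbb R^n$, and a *region* consists of $b$ blocks. For a vector $w$ in a region, $w_i$ denotes its part in block $i$. The following lemma is proved in Appendix B.

**Lemma 3.** *There is an absolute constant $K\ge1$ with this property. For all integers $n,b\ge1$ and real $\kappa\ge1$, there are a set $M\subset\mathbb R^{bn}$ with $|M|\le1200\,nb^2e^{3\kappa}$ and a random vector $\xi\in\mathbb R^n$ such that*

*(a) $\mathrm{conv}(M)$ contains every $w$ with $\max_i|w_i|\le1$ and $|w|^2\le\kappa$;*

*(b) always $1/8\le|\xi|\le1$, and $|\xi\cdot x_i|\le K$ for all $x\in M$ and $i\le b$;*

*(c) $\mathbf E\exp(n(y\cdot\xi)^2/4)\le3$ whenever $|y|\le1$.*

We use $m$ regions on disjoint coordinates, with $\ell$ *levels* in each. Put $b=\lfloor k/4\rfloor$ and $m_0=\lfloor k/(16\ln d)\rfloor\ge1$. The parameters will satisfy
$$m\le m_0,\qquad m\kappa\le k/6,\qquad mbn\le d,\qquad \ell=1\ \text{ or }\ \kappa=1,\tag{6}$$
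$$n\ge2^{20}\lambda\ell^2/\kappa.\tag{7}$$

There are $J=m\ell$ levels, and level $j$ lives in region $\lceil j/\ell\rceil$. For each $i\le b$, place an independent copy $\xi_{j,i}$ of $\xi$ in block $i$ of that region. This gives $L=Jb$ vectors. We have $L\le d$, because $n\ge\ell$.

Given signs $s_{j,i}\in\{\pm1\}$, the cube of level $j$ and its secret corner are
$$B_j=\Big\{\sum_{i=1}^bz_i\xi_{j,i}:z\in\{\pm1\}^b\Big\},\qquad u_j=\sum_{i=1}^bs_{j,i}\xi_{j,i}.$$
Let $M^{(q)}$ be the copy of $M$ in region $q$, and let $\ell_{j,q}$ count the levels after $j$ that live in region $q$. Using Minkowski sums, define
$$D_j=\sum_{q=1}^m\frac{\ell_{j,q}}\ell M^{(q)},\qquad S_j=u_1+\dots+u_{j-1}+B_j+D_j,\qquad S=\bigcup_{j=1}^JS_j.$$
Since $D_J=\{0\}$, the point $x^*=u_1+\dots+u_J$ belongs to $S$.

For large $d$ we have $|M|\le d^3e^{3\kappa}$. Conditions 6 therefore give
$$\ln|S|\le\ln d+b\ln2+3m\kappa+3m\ln d\le\frac k{16}+\frac k4+\frac k2+\frac{3k}{16}=k.$$
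Thus $|S|\le N$.

### 6.2 The Later Levels Stay Hidden

Write $h_X(y)=\max_{x\in X}y\cdot x$, and let $M_j=\frac1\ell M^{(\lceil j/\ell\rceil)}$. Then $h_{D_{j-1}}=h_{D_j}+h_{M_j}$. Since $u_{j-1}\in B_{j-1}$, for every choice of the signs and every $j\ge2$,
$$h_{S_j}(y)-h_{S_{j-1}}(y)\le h_{B_j}(y)-h_{M_j}(y).\tag{8}$$

**Lemma 4.** *For every fixed $y$ and $j$, $\ \mathbf P\big(h_{B_j}(y)>h_{M_j}(y)\big)\le e^{-16\lambda}$.*

*Proof.* Restrict $y$ to the region of level $j$. Let $\hat y_i=y_i/|y_i|$, with $\hat y_i=0$ if $y_i=0$, and put $w_i=|\hat y_i\cdot\xi_{j,i}|\,\hat y_i$. Then
$$h_{B_j}(y)=\sum_i|y_i\cdot\xi_{j,i}|=y\cdot w.$$
By independence, Lemma 3(c), and Markov's inequality,
$$\mathbf P\big(|\ell w|^2>\kappa\big)\le3^b\exp\big(-n\kappa/(4\ell^2)\big)\le e^{-16\lambda},$$
where the last step uses Inequality 7 and $b\le\lambda$.

Suppose that $|\ell w|^2\le\kappa$. Then every block satisfies $|\ell w_i|\le1$. For $\ell=1$ this follows from $|\xi_{j,i}|\le1$, and for $\kappa=1$ it follows from $|\ell w|\le1$. By Lemma 3(a), $\ell w\in\mathrm{conv}(M)$, so $y\cdot w\le h_{M_j}(y)$. ∎

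To account for ties, let $y^{(p)}=-y-(p^{-1},p^{-2},\dots,p^{-d})$. For all large integers $p$, the point $\mathrm{opt}(y)$ is the unique maximizer of $y^{(p)}\cdot x$ over $S$. Say that $y$ *exposes* level $j$ if $h_{B_j}(y^{(p)})>h_{M_j}(y^{(p)})$ for all large $p$. This event depends only on $y$ and the vectors of level $j$. By Lemma 4 and Fatou's lemma, its probability is at most $e^{-16\lambda}$ for a fixed $y$.

Let $S_{\le j}=S_1\cup\dots\cup S_j$. If $\mathrm{opt}(y)\notin S_{\le j}$, take the first $j'>j$ with $\mathrm{opt}(y)\in S_{j'}$. Inequality 8 shows that $y$ exposes level $j'$. Hence, unless $y$ exposes a level after $j$, the oracles for $S$ and $S_{\le j}$ give the same answer.

### 6.3 The Cost Sequence

Let $L'=\min\{L,T\}$ and $\tau=\lfloor T/L'\rfloor$. Give a phase of $\tau$ turns to each of the first $L'$ pairs $(j,i)$, in lexicographic order. Any remaining turns have zero cost and can be ignored. In phase $(j,i)$ the costs are
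$$c_t=\frac{\varepsilon_t\,\xi_{j,i}}{3K},$$
where the $\varepsilon_t$ are independent uniform signs. Let $E_{j,i}$ be the sum of these signs over the phase, or zero if the pair has no phase. Set $s_{j,i}=-1$ if $E_{j,i}>0$, and $s_{j,i}=1$ otherwise. The decision set and all the costs are drawn before the game starts, so the adversary is oblivious.

Let $\mathcal A$ be the event that any two of the $L$ vectors that share a block have inner product at most $1/(128\ell)$ in absolute value. If $\ell=1$, there are no such pairs. If $\ell>1$, then $\kappa=1$, and by Lemma 3(c) a given pair fails with probability at most
$$3\exp\big(-n/(2^{16}\ell^2)\big)\le3e^{-16\lambda}.$$
On $\mathcal A$, Lemma 3(b) gives, for every $x\in S$,
$$|\xi_{j,i}\cdot x|\le K+1+\frac1{128}\le3K,\qquad s_{j,i}\,\xi_{j,i}\cdot x^*\ge\frac1{64}-\frac1{128}=\frac1{128}.$$
Thus on $\mathcal A$ the costs are admissible, and the total cost of $x^*$ is at most $-W$, where
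$$W=\frac1{384K}\sum_{j,i}|E_{j,i}|.$$
A sum of $\tau$ uniform signs has expected absolute value at least $\sqrt{\tau/3}$, and $\tau\ge T/(2L')$. Therefore
$$\mathbf E\,W\ge\frac{\sqrt{L'T}}{941K}.\tag{9}$$

Fix an algorithm, and extend it arbitrarily, within its budget, to histories that no admissible instance produces. Consider a *simulated* game in which calls made during the phases of level $j$ are answered by the oracle for $S_{\le j}$. Calls before the first turn belong to level 1.

The set $S_{\le j}$ depends only on the vectors of levels up to $j$ and the cost signs of levels before $j$. This has two consequences in the simulated game.

First, a query made at level $j$ is independent of the vectors of the later levels. Let $\mathcal G$ be the event that $\mathcal A$ holds and no query exposes a later level. Since $J\le L\le d\le Q$,
$$\mathbf P(\mathcal G^c)\le(QJ+3L^2)e^{-16\lambda}\le4Q^{-14}.$$

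Second, $\varepsilon_t$ is independent of the pair $(x_t,\xi_{j,i})$. Let $Y$ be the sum of the simulated losses $c_t\cdot x_t$, each truncated to $[-1,1]$. By symmetry, $\mathbf E\,Y=0$.

Run the real and the simulated game with the same randomness. On $\mathcal G$ they coincide, by Section 6.2 and induction over the calls. The real regret is then at least $Y+W$. On $\mathcal A$ the real regret is always at least $-2T$, and $Y+W\le2T$ always holds. Hence, for large $d$,
$$\mathbf E(\text{regret}\cdot1_{\mathcal A})\ge\mathbf E\,W-4T\,\mathbf P(\mathcal G^c)\ge\frac{\sqrt{L'T}}{1000K},$$
by Inequality 9 and $T\le Q$. It follows that some fixed admissible instance forces expected regret at least
$$\frac{\min\{T,\sqrt{LT}\}}{1000K}.$$

### 6.4 Choosing the Parameters

It remains to make $L=m\ell b$ of the order $k\Gamma$. We treat the three terms of $\Gamma$ in turn.

1. Take $m=\ell=n=\kappa=1$. There is only one level, so nothing needs to be hidden and Inequality 7 is never used. This gives $L=b=\Omega(k)$.

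2. Take $\ell=1$ and $m=\min\{m_0,\lfloor2^{-11}\sqrt{d/\lambda}\rfloor\}$. If $m=0$, then $\Gamma$ is bounded and the first choice suffices. Otherwise let $\kappa=k/(6m)\ge1$ and $n=\lceil2^{20}\lambda/\kappa\rceil\le2^{21}\lambda/\kappa$. Then $mbn\le2^{22}\lambda m^2\le d$, and
$$L=\Omega\big(k\min\{\sqrt{d/\lambda},\,k/\ln d\}\big).$$

3. Take $\kappa=1$ and $m=m_0$, and let $X=d/(2^{21}\lambda m_0b)$. If $X\ge1$, set $\ell=\lfloor\sqrt X\rfloor$ and $n=\lceil2^{20}\lambda\ell^2\rceil$. Then $mbn\le d$, and
$$L\ge\tfrac12m_0b\sqrt X=\Omega\big(k\sqrt{d/(\lambda\ln d)}\big).$$
If $X<1$, then $\sqrt{d/(\lambda\ln d)}=O(k/\ln d)$, and the second choice suffices.

This completes the proof of Theorem 3, and hence of Theorem 1. ∎

## 7 Conclusion and Discussion

We have determined the trade-off between oracle calls and regret for finite decision sets in the full information game, in the range and to the accuracy of Theorem 1. One consequence is that Kalai's observation has no efficient black-box extension to the geometric setting. No method that designs its perturbation from $2^{o(d)}$ oracle calls can give FPL the guarantee of HEDGE on every decision set.

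A factor $(\ln d)^{1/4}$ remains open for small $N$. It arises because each mask has at least as many points as its region has dimensions, which limits us to about $\ln N/\ln d$ regions. Our lower bound also concerns only oracle access. It does not restrict an algorithm that exploits an explicit description of its decision set. Finally, the hard sets have real coordinates. This cannot be avoided for large budgets, since $O(dN)$ calls list any set of sign vectors.

## A Computing the Perturbation

We first find the span of $S$. Maintain the span $U$ of the answers so far and a subspace $U'$ known to be orthogonal to $S$. Query $\pm y$ for a nonzero $y$ orthogonal to $U+U'$. Either an answer enlarges $U$, or $y$ is orthogonal to $S$ and enlarges $U'$. After at most $2d$ calls we know the span and can work inside it. This only lowers the dimension, and the case $S=\{0\}$ is trivial.

*Proof (of Lemma 1).* Awerbuch and Kleinberg [19] show that $O(d^2\ln(2d))$ calls suffice to find a basis $b_1,\dots,b_d\in S$ in which every point of $S$ has coefficients in $[-2,2]$. Start from $\Sigma_0=\frac1d\sum_ib_ib_i^\top$. Then $x^\top\Sigma_0^{-1}x\le4d^2$ for all $x\in S$.

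We improve this matrix by determinant-increasing steps as in Khachiyan's rounding method [20], using random queries to find the steps. Call $x$ *long* if $x^\top\Sigma^{-1}x>4d$. In one trial, draw $Z\sim\mathcal N(0,\Sigma^{-1})$ and use two calls to find $X\in S$ with $|Z\cdot X|=\|Z\|$. If $X$ is long, replace $\Sigma$ by $(d\Sigma+XX^\top)/(d+1)$. Stop after $\lceil12\ln(3dT\ln(4d))\rceil$ consecutive trials without an update.

The matrix is always a convex combination of matrices $xx^\top$ with $x\in S$. This gives $|c|_\Sigma\le\|c\|$. It also gives $\mathrm{tr}(\Sigma_0^{-1}\Sigma)\le4d^2$, and hence $\det\Sigma\le(4d)^d\det\Sigma_0$. An update multiplies the determinant by
$$\Big(\frac d{d+1}\Big)^d\Big(1+\frac{X^\top\Sigma^{-1}X}d\Big)\ge\frac5e>\sqrt e.$$
There are therefore at most $2d\ln(4d)$ updates, which gives the bound on the calls.

By a union bound over the successive matrices, with probability at least $1-1/T$ the final matrix satisfies $\mathbf P_Z(X\text{ is long})\le1/12$. For such a matrix, apply the Gaussian maximal inequality to the points that are not long, and the Cauchy–Schwarz inequality to the rest:
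$$\mathbf E\|Z\|\le\sqrt{8d\ln(2N)}+\sqrt{\mathbf E\|Z\|^2/12}.$$
The Gaussian Poincaré inequality gives
$$\mathbf{Var}\|Z\|\le\max_{x\in S}\mathbf E(Z\cdot x)^2\le\frac\pi2(\mathbf E\|Z\|)^2.$$
Thus $\mathbf E\|Z\|^2\le3(\mathbf E\|Z\|)^2$, and $\mathbf E\|Z\|\le4\sqrt{dk}+\frac12\mathbf E\|Z\|$. ∎

## B Constructing the Mask

We need a small set of sign vectors with a large convex hull. Inclusions of this kind are due to Giannopoulos and Hartzoulaki [21]. We prove the version used here.

**Lemma 5.** *For $b,\kappa\ge1$ there is a set $\mathcal C\subset\{\pm1\}^b$ with $|\mathcal C|\le600b^2e^{3\kappa}$ whose convex hull contains every $w\in[-1,1]^b$ with $|w|^2\le\kappa$.*

*Proof.* Let $z$ be uniform on $\{\pm1\}^b$. We first show that for every $y$ and every $w\in[-1,1]^b$,
$$\mathbf P(y\cdot z\ge y\cdot w)\ge e^{-3|w|^2}/144.\tag{10}$$
Let $I=\{i:|w_i|>1/2\}$. With probability at least $2^{-|I|}\ge\exp(-3\sum_{i\in I}w_i^2)$, we have $y_iz_i=|y_i|$ for all $i\in I$.

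On the other coordinates let $X=\sum_{i\notin I}y_i(z_i-w_i)$, and let $\nu$ be the product measure under which $z_i$ has mean $w_i$. Under $\nu$, each $z_i-w_i$ is centered, has absolute value at most $3/2$, and has variance at least $3/4$. Its fourth moment is thus at most three times its squared variance, so $\mathbf E_\nu X^4\le3(\mathbf E_\nu X^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
$$\tfrac13\mathbf E_\nu X^2\le(\mathbf E_\nu|X|)^2=4(\mathbf E_\nu X_+)^2\le4\,\nu(X\ge0)\,\mathbf E_\nu X^2.$$
Hence $\nu(X\ge0)\ge1/12$, which also holds if $X$ vanishes identically. The density of $\nu$ with respect to the uniform measure has second moment $\prod_{i\notin I}(1+w_i^2)$. Another use of Cauchy–Schwarz gives $\mathbf P(X\ge0)\ge\exp(-\sum_{i\notin I}w_i^2)/144$. Independence of the two groups of coordinates proves Inequality 10.

Half-spaces have VC dimension $b+1$, so they cut out at most $2^{(b+1)^2}$ subsets of the cube. Draw $\lceil144(b+1)^2e^{3\kappa}\rceil$ uniform points. With positive probability they meet every such subset of measure at least $e^{-3\kappa}/144$. By Inequality 10, no $w$ in the statement can then be strictly separated from their convex hull. ∎

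*Proof (of Lemma 3).* Kashin's theorem [22] provides an absolute constant $K\ge1$ and, for every $n$, an orthogonal $n\times n$ matrix $U$ with
$$\|y\|_1+\|Uy\|_1\ge\frac{2\sqrt n}K|y|\qquad\text{for all }y\in\mathbb R^n.$$
Let $f_1,\dots,f_{2n}$ be the rows of $\sqrt n\,I$ and $\sqrt n\,U$. The average of $|f_a\cdot y|$ over $a$ is then at least $|y|/K$. Define
$$M=\{K(z_1f_a,\dots,z_bf_a):z\in\mathcal C,\ a\le2n\},$$
which has the stated size.

For (a), fix $w$ as in the lemma and any $y$. For each $a$, the vector with coordinates $|w_i|\,\mathrm{sign}(f_a\cdot y_i)$ lies in $\mathrm{conv}(\mathcal C)$. Therefore
$$h_M(y)\ge K\max_a\sum_i|w_i|\,|f_a\cdot y_i|\ge\sum_i|w_i|\,|y_i|\ge w\cdot y.$$
As $y$ is arbitrary, $w\in\mathrm{conv}(M)$.

To construct $\xi$, let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $G$ have law $\gamma$ conditioned on
$$F=\{g:\|g\|_\infty\le1,\ \|Ug\|_\infty\le1\}.$$
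By Šidák's inequality [23], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\gamma(F)\ge(2/3)^{2n}$. Bounding the Gaussian density by its maximum gives $\gamma(|g|\le\sqrt n/8)\le(\sqrt e/8)^n$. Hence
$$\mathbf P(|G|\le\sqrt n/8)\le(9\sqrt e/32)^n<1/2.$$
Let $\xi$ be $G/\sqrt n$ conditioned on $|G|>\sqrt n/8$. Property (b) follows from this conditioning and the definition of $F$.

Anderson's inequality [24] states that a translation cannot increase the Gaussian measure of a symmetric convex set. So for every $y$,
$$\mathbf E\,e^{y\cdot G}=e^{|y|^2/2}\,\frac{\gamma(F-y)}{\gamma(F)}\le e^{|y|^2/2}.$$
Let $\zeta$ be an independent standard normal variable and let $|y|\le1$. Then
$$\mathbf E\,e^{(y\cdot G)^2/4}=\mathbf E\,e^{\zeta\,y\cdot G/\sqrt2}\le\mathbf E\,e^{\zeta^2/4}=\sqrt2.$$
Conditioning on $|G|>\sqrt n/8$ at most doubles this expectation, and $2\sqrt2\le3$. This proves (c). ∎
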